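# Doubling the Tilt: Explicit Projections for the Worst Case of High-Dimensional Sparse Fourier Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In "High-Dimensional Sparse Fourier Algorithms" by B. Choi, A. Christlieb and Y. Wang [6], colliding frequencies in the plane are separated by one Pythagorean tilt, chosen according to the bandwidth. We ask which tilts should be used when only the sparsity $k$ is known, and how long their entries must be.

It is enough to take the angle $\theta$ of the triple $(3,4,5)$ and keep doubling it. In any set of $k$ frequencies, the average frequency collides under at most $12\log_2k$ of the tilts $\theta,2\theta,4\theta,\dots$. In dimension $d$, a similar explicit sequence gives $4(d+1)\log_2k$, which is optimal up to a constant factor. By combining $t$ Pythagorean angles, for any fixed $t$, we also construct $\mathrm{poly}(d,\log k)$ tilts that isolate most frequencies and whose entries have only $k^{1/t}\,\mathrm{poly}(d,\log k)$ bits. The exponent $1/t$ is optimal for these angles.

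## 1 INTRODUCTION

A sparse Fourier algorithm recovers a signal with $k$ frequencies at a cost governed by $k$ rather than by the bandwidth $N$. In dimension $d$, a common approach is to sample along a line, which projects the frequencies onto that line. The main difficulty is that different frequencies may have the same projection.

The phase-shift method of [11] was extended to high dimensions in [6] by projecting onto coordinate axes. That algorithm stops in the *worst case scenario*, where every remaining frequency collides on every axis. In the plane, [6] removes this scenario with a Pythagorean tilt whose longer leg exceeds $2N$. The extension to higher dimensions is left open there, and the complexity bounds assume that the scenario does not occur. Recovery from a few lines was also studied in [14, 8]. Random projections chosen according to the sparsity were used in [1], with a guarantee for each fixed signal.

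Guarantees for all signals at once have been studied in discrete tomography. Rényi [15] showed that any $k+1$ directions determine $k$ points in the plane. For lattice points and lattice directions, this was recently lowered to $(3+o(1))\sqrt k$ [17]. Matoušek, Přívětivý and Škovroň [13] proved that almost every list of $O(\log k\log\log k)$ directions suffices in the plane. Lester and Sørensen [12], using lemmas of Hair and Sahai, obtained $O(d\log k\log\log k)$ for almost every list in $\mathbb R^d$. More than $(d-1)\log_2k$ directions are necessary; see [4] and [12, Lemma 2.5].

It is not straightforward to turn these generic results into tilts. A tilt must be an integer vector, and its size multiplies the bandwidth. The proofs in [13, 12] show that the bad lists lie on finitely many hypersurfaces, one for each pattern of collisions. A union bound over the patterns gives entries whose bit length is at least linear in $k$, and it does not name a good list. We know of no earlier deterministic polynomial-time construction of polylogarithmically many good directions, even in the plane.

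In this paper we give two explicit constructions. Both are independent of the bandwidth and apply to real frequencies.

* The first uses lacunary multiples of a single Pythagorean angle, or lacunary powers of $2$ as unwrapping bases. It needs only $O(d\log k)$ directions, which is the optimal order and improves the bounds of [13, 12]. For fixed $d$, the entries have polynomial bit length.
* The second uses $t$ angles or $t$ primes. It lowers the bit length to $k^{1/t}\,\mathrm{poly}(d,\log k)$, far below what the union bound gives, and we prove that the exponent $1/t$ is sharp for these generators.

Both lists isolate most frequencies of every signal along most directions. This gives a deterministic, nonadaptive recovery algorithm in exact arithmetic with no exceptional signals.

Several tools are borrowed. Valuations were used in discrete tomography by Gardner and Gritzmann [9]. Lemma 1 is the heavy-path idea of [16], and randomly shifted dyadic intervals are used as in [2]. The second construction rests on the Bose–Chowla sets [5], whose expansion was studied in [10, 7]. The voting step follows expander-based sparse recovery [3].

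## 2 PRELIMINARIES

### 2.1 Review of the Projection Method

Let $d\ge2$ and
$$f(x)=\sum_{w\in S}a_we^{2\pi i\,w\cdot x},\qquad S\subset[-N/2,N/2)^d,\quad |S|\le k,\quad a_w\neq0 .$$
For a direction $v$, the one-dimensional signal $\tau\mapsto f(\tau v)$ has frequencies among the numbers $\mu=v\cdot w$. Its coefficients, and those of the shifted signals $f(\tau v+\mathbf e_n/N)$ for $1\le n\le d$, are
$$y_0(\mu)=\sum_{v\cdot w=\mu}a_w,\qquad y_n(\mu)=\sum_{v\cdot w=\mu}a_we^{2\pi iw_n/N}.\tag{2.1}$$
We call $\{w\in S:v\cdot w=\mu\}$ a *bin*. If a bin contains a single frequency, the phase-shift formulas of [6] recover it:
$$a_w=y_0(\mu),\qquad w_n=\frac N{2\pi}\operatorname{Arg}\frac{y_n(\mu)}{y_0(\mu)},\tag{2.2}$$
where $\operatorname{Arg}$ takes values in $[-\pi,\pi)$.

### 2.2 Problem Setting and Worst Case Scenario

A frequency *collides* along $v$ if its bin contains another frequency. Otherwise it is *isolated*. Let $c(S,v)$ be the number of frequencies of $S$ that collide along $v$.

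A nonempty set $S$ is a *worst case scenario* for a list of $m$ directions if $c(S,v)=|S|$ for each $v$ in the list. The list is *$(k,\varepsilon)$-isolating* if
$$\sum_{v\text{ in the list}}c(S,v)\le\varepsilon m|S|\qquad\text{for every }S\subset\mathbb R^d\text{ with }|S|\le k .$$
For $\varepsilon<1$, such a list has no worst case scenario with at most $k$ points.

### 2.3 Valuations

A *valuation* is a map $\nu:\mathbb C\to\mathbb R\cup\{\infty\}$ that is infinite exactly at $0$ and satisfies
$$\nu(xy)=\nu(x)+\nu(y),\qquad\nu(x+y)\ge\min(\nu(x),\nu(y)).$$
We use two standard facts. A real-valued valuation on a subfield of $\mathbb C$ extends to $\mathbb C$. If a finite sum with some nonzero term vanishes, then the least valuation of its terms is attained at least twice.

## 3 TWO DIMENSIONAL TILTING METHOD

Identify $w\in\mathbb R^2$ with $z=w_1+iw_2$, and put $\zeta=e^{i\theta}$. The projection onto the axis tilted by $\theta$ satisfies
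$$2\zeta\,(w_1\cos\theta+w_2\sin\theta)=z+\bar z\,\zeta^2 .$$
Thus a tilt evaluates the polynomial $z+\bar zx$ at $x=\zeta^2$.

We take $\zeta=(2+i)/(2-i)=(3+4i)/5$ and use the angles $\theta,2\theta,4\theta,\dots$. They correspond to the Pythagorean triples
$$(3,4,5),\quad(7,24,25),\quad(336,527,625),\quad\dots$$

Here is an outline of why doubling helps. There is a valuation with $\nu(\zeta^2)=1$. If $z$ and $z'$ collide under the tilt $2^j\theta$, then
$$\nu(z-z')-\nu(\bar z-\bar z')=2^j .$$
We attach $O(\log k)$ real numbers to each frequency, so that each of these two valuations is attached to $z$ or to $z'$. A collision then exhibits two attached numbers at distance $2^j$. We show that each frequency can be made responsible for only $O(\log k)$ such dyadic distances. The proof is in Section 5.

## 4 TILTING AND UNWRAPPING IN HIGH DIMENSIONS

### 4.1 Two Families of Directions

Fix $t\ge1$. For an exponent vector $\alpha\in\mathbb Z_{\ge0}^t$, we define a direction $v[\alpha]$ in one of two ways. In both, $B_\alpha=\beta_1^{\alpha_1}\cdots\beta_t^{\alpha_t}$.

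**Unwrapping.** Let $\beta_1,\dots,\beta_t$ be the first $t$ primes. Put
$$v[\alpha]=(1,B_\alpha,\dots,B_\alpha^{d-1}),\qquad P_w(x)=\sum_{n=1}^dw_nx^{n-1}.$$
Then $v[\alpha]\cdot w=P_w(B_\alpha)$. Let $\nu_r$ extend the $\beta_r$-adic valuation.

**Tilting.** Assume that $d$ is even. For odd $d$, append a zero coordinate and replace $d$ by $d+1$. Let $\pi_1=2+i,\pi_2,\dots,\pi_t$ be Gaussian primes dividing the first $t$ primes congruent to $1$ modulo $4$. Write $\pi_r/\bar\pi_r=e^{i\theta_r}$ and $\beta_r=e^{2i\theta_r}$. For the Pythagorean angle $\theta=\sum_r\alpha_r\theta_r$, put
$$v[\alpha]=\big(\cos\theta,\sin\theta,\cos3\theta,\sin3\theta,\dots,\cos(d-1)\theta,\sin(d-1)\theta\big).$$
This is the image of $(1,0,1,0,\dots)$ under a rational rotation. With $z_l=w_{2l-1}+iw_{2l}$, let
$$P_w(x)=\sum_{l=1}^{d/2}\big(z_lx^{d/2-l}+\bar z_lx^{d/2+l-1}\big).$$
Then $2e^{i(d-1)\theta}\,v[\alpha]\cdot w=P_w(B_\alpha)$. Let $\nu_r$ extend one half of the $\pi_r$-adic valuation.

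In both families, distinct frequencies have distinct polynomials of degree less than $d$, and
$$v[\alpha]\cdot w=v[\alpha]\cdot w'\iff P_w(B_\alpha)=P_{w'}(B_\alpha),\qquad\nu_r(B_\alpha)=\alpha_r.\tag{4.1}$$
If $Q=\max_r\alpha_r\ge1$, then the primitive integer vector parallel to $v[\alpha]$ has bit length between $\Omega(Q)$ and $O(dtQ\log2t)$. All results below hold for either family.

### 4.2 The Lacunary List

Let $t=1$, and let $D$ be the least power of two with $D\ge2(d-1)$. Define
$$v_j=v[D^j],\qquad j=0,1,2,\dots\tag{4.2}$$
For tilting in the plane, this is the doubling of Section 3.

### 4.3 A List with Short Entries

Given $t\ge1$, $k\ge2$ and $0<\varepsilon<1$, put
$$\Lambda=\big(d^2\lceil\log_2k\rceil\big)^{2t},\qquad G_0=8k\Lambda^2/\varepsilon .$$
Let $m$ be the least prime with $\sqrt m\ge8\Lambda\varepsilon^{-1}\log_2G_0$. Let $\rho\ge2$ be least such that $G:=m^\rho-1\ge G_0$. Then
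$$\rho-1\le\log_2G_0,\qquad G\le m^2G_0.\tag{4.3}$$
Choose a generator $\xi$ of $\mathbb F_{m^\rho}^\times$. For $j\in\mathbb F_m$, define $g_j\in\{0,\dots,G-1\}$ by $\xi^{g_j}=\xi+j$. Put $Q=\lceil G^{1/t}\rceil$, and let $\alpha^{(j)}$ be the vector of the $t$ digits of $g_j$ in base $Q$. The list is
$$v[\alpha^{(j)}],\qquad j\in\mathbb F_m.\tag{4.4}$$

### 4.4 Algorithm

We replace the collision test of [6] by a vote among the directions.

> **Algorithm 1.** Input: $f$, $k$, $N$, and a list of $m$ directions.
>
> 1. For each direction $v$, put $\delta=1/(2N\|v\|_1)$. Sample $f(l\delta v)$ and $f(l\delta v+\mathbf e_n/N)$ for $0\le l<2k$ and $1\le n\le d$. Compute the tables (2.1) by Prony's method.
> 2. Repeat $\lfloor\log_2k\rfloor+1$ times:
>    * For each direction, each $\mu$ with $y_0(\mu),\dots,y_d(\mu)$ all nonzero casts one vote for the pair $(w,a)$ given by (2.2).
>    * Accept every pair with more than $m/2$ votes.
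>    * Add the accepted terms to the output, subtract them from all tables, and delete the rows that become zero.

## 5 ANALYSIS

### 5.1 The Lacunary List

**Theorem 1.** *For every set $S$ of $k$ points in $\mathbb R^d$, the directions (4.2) satisfy*
$$\sum_{j=0}^\infty c(S,v_j)\le4(d+1)\,k\log_2k .$$
*In particular, the first $m$ of them are $(k,\varepsilon)$-isolating whenever $m\ge4(d+1)\varepsilon^{-1}\log_2k$.*

We need three lemmas. In the first two, $\nu$ is any valuation and $|S|\le k$. For $w,w'\in S$ and $0\le n<d$, let $h_n(w,w')$ be the valuation of the coefficient of $x^n$ in $P_w-P_{w'}$.

**Lemma 1.** *There are sets $L(w)\subset\mathbb R$ with $|L(w)|\le d\log_2k$ such that, for all $w\ne w'$ in $S$:*

*(a) $L(w)$ and $L(w')$ agree on $(-\infty,\min_nh_n(w,w'))$;*

*(b) every finite $h_n(w,w')$ belongs to $L(w)\cup L(w')$.*

*Proof.* Fix $n$. For real $a$, put
$$S_{\ge a}(w)=\{u\in S:h_n(w,u)\ge a\},\qquad S_{>a}(w)=\{u\in S:h_n(w,u)>a\}.$$
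Let $L_n(w)$ consist of those $a$ with $|S_{>a}(w)|\le\frac12|S_{\ge a}(w)|$. For fixed $w$, all these sets are nested and contain $w$. Hence $|L_n(w)|\le\log_2k$.

Let $h=h_n(w,w')$. For $a<h$, the ultrametric inequality gives $S_{\ge a}(w)=S_{\ge a}(w')$ and $S_{>a}(w)=S_{>a}(w')$. So $L_n(w)$ and $L_n(w')$ agree below $h$.

If $h$ is finite, then $S_{>h}(w)$ and $S_{>h}(w')$ are disjoint subsets of $S_{\ge h}(w)=S_{\ge h}(w')$. One of them has at most half its size, so $h\in L_n(w)\cup L_n(w')$. Take $L(w)=\bigcup_nL_n(w)$. ∎

**Lemma 2.** *Suppose that $w\ne w'$ and $P_w(B)=P_{w'}(B)$, where $\nu(B)=e$ is finite. Write $h_n=h_n(w,w')$. Then there are $n<n'$ with $h_n,h_{n'}$ finite and*
$$h_n-h_{n'}=(n'-n)e .$$
*If $e>0$, then also $e\le h_n-\min_lh_l\le(d-1)e$.*

*Proof.* The terms of $(P_w-P_{w'})(B)=0$ have valuations $h_l+le$. Their minimum is finite and is attained at two indices $n<n'$, which gives the equality. If $e>0$, then $\min_lh_l\le h_{n'}\le h_n-e$. Moreover, $h_l\ge h_n+(n-l)e\ge h_n-(d-1)e$ for every $l$. ∎

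For the third lemma, fix a shift $\sigma\in\mathbb R$ and an integer $\ell_0\ge1$. The *dyadic intervals* are
$$[\sigma+x2^\ell,\ \sigma+(x+1)2^\ell),\qquad x\in\mathbb Z,\quad0\le\ell\le\ell_0 .$$
A dyadic interval $U$ of length at least $2$ has a left half $U^-$ and a right half $U^+$.

**Lemma 3.** *Let $|S|\le k$, and let $L(w)\subset\mathbb R$ have at most $K$ elements for each $w\in S$. Then each $w$ can mark at most $K+\log_2k$ dyadic intervals in such a way that the following holds. If $L(w)$ and $L(w')$ agree to the left of $U$, and $L(w)\cup L(w')$ meets both halves of $U$, then $w$ or $w'$ marks $U$.*

*Proof.* There are two kinds of marks.

First, $w$ marks $U$ if $L(w)$ meets both halves of $U$. Such a $U$ is the smallest dyadic interval containing some pair of consecutive elements of $L(w)$. There are therefore at most $K$ marks of this kind.

Next, for each dyadic $U$ meeting $L(w)$, put $a(U)=\min(L(w)\cap U)$ and
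$$Z(w,U)=\{u\in S:\ L(u)\text{ agrees with }L(w)\text{ to the left of }U,\ \ L(u)\cap U\ne\emptyset\}.$$
If $U$ has length at least $2$, let $U_w$ be its half containing $a(U)$. Let $w$ mark $U$ if
$$|Z(w,U_w)|\le\tfrac12|Z(w,U)| .$$

To count these marks, order the intervals meeting $L(w)$ by increasing $a(U)$, breaking ties by decreasing length. Then $U_w$ immediately follows $U$. We claim that $Z(w,U')\subseteq Z(w,U)$ whenever $U'$ comes after $U$.

* If $a(U')=a(U)$, then $U'\subset U$, and the claim follows from the definition.
* If $a(U')>a(U)$, then $a(U)$ lies to the left of $U'$. For $u\in Z(w,U')$, the sets $L(u)$ and $L(w)$ thus agree on $(-\infty,a(U)]$. Hence $u\in Z(w,U)$.

So the sets $Z(w,U)$ form a decreasing chain of subsets of $S$, each containing $w$. Every mark of the second kind halves the size, and there are at most $\log_2k$ such marks.

Now let $w,w',U$ be as in the statement, and suppose that neither point marks $U$ in the first way. After exchanging the points if necessary, $L(w)\cap U$ is a nonempty subset of $U^-$, and $L(w')\cap U$ is a nonempty subset of $U^+$. The sets $Z(w,U^-)$ and $Z(w',U^+)$ both lie in $Z(w,U)=Z(w',U)$. They are disjoint, since $L(u)$ meets $U^-$ for $u$ in the first and misses $U^-$ for $u$ in the second. One of them has at most half the size of $Z(w,U)$, so $w$ or $w'$ marks $U$. ∎

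*Proof of Theorem 1.* Fix $m\ge1$ and put $C=\sum_{j<m}c(S,v_j)$. Take the sets $L(w)$ of Lemma 1 for the valuation $\nu_1$.

For each $j<m$, arrange each bin of size at least two in a cycle. Record a triple $(j,w,w')$ whenever $w'$ follows $w$ in such a cycle. There are exactly $C$ triples. For a given $j$, each frequency occurs in at most two of them.

Consider one triple, and put $a=\min_lh_l(w,w')$. By (4.1) and Lemmas 1 and 2, there is a number $b$ with
$$a,b\in L(w)\cup L(w'),\qquad D^j\le b-a\le(d-1)D^j,$$
and the sets $L(w)$ and $L(w')$ agree below $a$.

Use dyadic intervals of length at most $D^m$, with $\sigma$ uniform in $[0,D^m)$. Call the triple *good* if $a$ and $b$ lie in a common dyadic interval of length $D^{j+1}$. This fails with probability
$$\frac{b-a}{D^{j+1}}\le\frac{d-1}D\le\frac12 .$$
Fix $\sigma$ for which at least $C/2$ triples are good, and apply Lemma 3 with $K=d\log_2k$.

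For a good triple, let $U$ be the smallest dyadic interval containing $a$ and $b$. Its length lies in $(D^j,D^{j+1}]$, and $a,b$ lie in different halves. The sets $L(w)$ and $L(w')$ agree to the left of $U$. Hence $w$ or $w'$ marks $U$.

The length of $U$ determines $j$, so each mark made by a frequency accounts for at most two good triples. Therefore
$$C/2\le2k(d+1)\log_2k .$$
Letting $m\to\infty$ proves the inequality. Applying it to sets with at most $k$ points gives the last assertion. ∎

**Corollary 1.** *If $m>4(d+1)\log_2k$, then $v_0,\dots,v_{m-1}$ have no worst case scenario with at most $k$ points. If $m>4(d+1)\log_2(2k)$, then every $k$-sparse signal is determined, among such signals, by its restrictions to the lines $\mathbb Rv_0,\dots,\mathbb Rv_{m-1}$. The projections onto these lines likewise determine every multiset of $k$ points.*

*Proof.* The first statement follows directly from Theorem 1. A nonzero difference of two $k$-sparse signals has at most $2k$ frequencies, so one of them is isolated along some $v_j$. The restriction of the difference to that line is then nonzero. Multisets correspond to signals with positive integer coefficients. ∎

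For $m=\lceil4(d+1)\varepsilon^{-1}\log_2k\rceil$, the largest exponent used is $D^{m-1}\le k^{4(d+1)\varepsilon^{-1}\log_2D}$. Thus the entries have polynomial bit length for fixed $d$ and $\varepsilon$.

The proof needs only a valuation that is positive on the base. It therefore applies to every Pythagorean angle that is not a multiple of $\pi/2$, and to every $\theta$ with $e^{i\theta}$ transcendental.

### 5.2 The List with Short Entries

**Theorem 2.** *The list (4.4) is $(k,\varepsilon)$-isolating. With absolute implied constants, its length and its exponents are bounded by*
$$m\le\Big(\frac{d\log_2k}\varepsilon\Big)^{O(t)},\qquad Q\le k^{1/t}\Big(\frac{d\log_2k}\varepsilon\Big)^{O(1)}.$$
*It can be computed deterministically in time polynomial in $k$ and $m$.*

We use the following estimate of Katz [10]. If $\mathbb F_{m^\rho}=\mathbb F_m(\xi)$ with $\rho\ge2$, and $\chi$ is a nontrivial character of $\mathbb F_{m^\rho}^\times$, then
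$$\Big|\sum_{j\in\mathbb F_m}\chi(\xi+j)\Big|\le(\rho-1)\sqrt m.\tag{5.1}$$

*Proof.* The bounds on $m$ and $Q$ follow from the definitions, Bertrand's postulate and (4.3). The field, the generator and the logarithms $g_j$ can be found by enumeration in time polynomial in $G$.

Fix $S$ with $|S|\le k$. We first express each collision as a difference in $\mathbb Z/G\mathbb Z$. Let $L^{(r)}(w)$ be the sets of Lemma 1 for $\nu_r$, and put
$$A_r(w)=\{0\}\cup\big\{\lfloor a/s\rfloor:\ a\in L^{(r)}(w),\ s=1,\dots,d-1\big\},\qquad E_r(w)=A_r(w)-A_r(w).$$
Then $|A_r(w)|\le d^2\lceil\log_2k\rceil$. Let $E(w)$ be the image of $E_1(w)\times\dots\times E_t(w)$ under the homomorphism
$$\mathbb Z^t\to\mathbb Z/G\mathbb Z,\qquad x\mapsto\sum_rx_rQ^{r-1}.$$
Thus $|E(w)|\le\Lambda$.

Suppose that $w\ne w'$ share a bin along $v[\alpha^{(j)}]$. For each $r$, Lemmas 1 and 2 give $a,a'\in L^{(r)}(w)\cup L^{(r)}(w')$ and $1\le s<d$ with $a-a'=s\alpha^{(j)}_r$. Hence
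$$\alpha_r^{(j)}=\lfloor a/s\rfloor-\lfloor a'/s\rfloor .$$
Each of these two integers lies in $A_r(w)$ or in $A_r(w')$, and both sets contain $0$. In all four cases, $\alpha_r^{(j)}\in E_r(w)-E_r(w')$. It follows that
$$g_j\in E(w)-E(w').\tag{5.2}$$

Next we show that such differences are scarce. Put $X=\bigcup_wE(w)$, so that $|X|\le k\Lambda$. For nonempty $Y\subseteq X$, let $T(Y)$ be the number of triples $(y,y',j)\in Y^2\times\mathbb F_m$ with $y-y'=g_j$. Expanding in the characters $\psi$ of $\mathbb Z/G\mathbb Z$ and using (5.1) and Parseval's identity, we get
$$T(Y)=\frac1G\sum_\psi\Big|\sum_{y\in Y}\psi(y)\Big|^2\sum_j\overline{\psi(g_j)}\le\frac{m|Y|^2}G+(\rho-1)\sqrt m\,|Y|\le\frac{\varepsilon m}{4\Lambda}|Y| .$$
So some $y\in Y$ occurs in at most $\varepsilon m/(2\Lambda)$ of these triples.

Starting from $Y=X$, repeatedly remove such an element $y$. Let $M(y)$ be the set of indices $j$ of the triples containing $y$ at the time of its removal. Then $|M(y)|\le\varepsilon m/(2\Lambda)$. Moreover, $y-y'=g_j$ with $y,y'\in X$ implies $j\in M(y)\cup M(y')$.

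Finally, put $J(w)=\bigcup_{y\in E(w)}M(y)$, so that $|J(w)|\le\varepsilon m/2$. By (5.2), a bin of direction $j$ contains at most one $w$ with $j\notin J(w)$. In a bin of size at least two, at least half of the members therefore have $j\in J(w)$. Hence
$$\sum_jc\big(S,v[\alpha^{(j)}]\big)\le2\sum_{w\in S}|J(w)|\le\varepsilon m|S| .\qquad∎$$

### 5.3 Lower Bounds

Part (a) below is the known parallelepiped construction [4], [12, Lemma 2.5].

**Theorem 3.** *(a) Any $(d-1)\lfloor\log_2k\rfloor$ directions in $\mathbb R^d$ have a worst case scenario with at most $k$ points.*

*(b) Let $Q\ge1$. In either family, there is a nonempty $S\subset\mathbb Z^d$ with $|S|\le(7tQ)^t$ such that $c(S,v[\alpha])\ge|S|/2$ for every $\alpha\in\{0,\dots,Q\}^t$. Consequently, for $\varepsilon<1/2$, a $(k,\varepsilon)$-isolating list with exponents at most $Q$ must have $Q>k^{1/t}/(7t)$, whatever its length.*

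*Proof.* (a) Divide the directions into groups of $d-1$, and choose a nonzero vector orthogonal to each group. Scale these vectors so that their subset sums are distinct, and let $S$ be the set of subset sums. Adding or deleting the vector of a group produces a collision along every direction of that group.

(b) For unwrapping, put $M=2tQ$. Let $S$ consist of the $2M^t$ points
$$(B_x,0,0,\dots,0),\qquad(0,B_x,0,\dots,0),\qquad x\in\{0,\dots,M-1\}^t .$$
Along $v[\alpha]$, the point $(0,B_x,0,\dots)$ collides with $(B_{x+\alpha},0,\dots)$ whenever $x+\alpha$ stays in the box. This holds for at least $(M-Q)^t\ge M^t/2$ values of $x$, each giving two colliding points.

For tilting, put $M=3tQ$. Take the points with $z_1=\exp(i\sum_rx_r\theta_r)$ and all other $z_l=0$, where $x\in\{-M,\dots,M\}^t$. They are distinct, as the valuations $\nu_r$ show, so $|S|=(6tQ+1)^t\ge7$. The projection of such a point along $v[\alpha]$ is $\cos\big(\sum_r(x_r-\alpha_r)\theta_r\big)$, which is unchanged by $x\mapsto2\alpha-x$. This reflection has one fixed point, and it keeps at least
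$$(2M+1-2Q)^t\ge\tfrac23|S|$$
points in the box. So at least $\frac23|S|-1\ge\frac12|S|$ points collide. Multiplying by a common denominator makes the frequencies integral. ∎

Thus the number of directions in Corollary 1 is optimal up to an absolute constant, and the factor $k^{1/t}$ in Theorem 2 is necessary. Taking $t=1$ shows that the consecutive multiples $\theta,2\theta,3\theta,\dots$ need $\Omega(k)$ terms to be $(k,\varepsilon)$-isolating for $\varepsilon<1/2$. Doubling needs $O(\varepsilon^{-1}\log k)$.

### 5.4 Sampling and Runtime Complexity

We work in exact arithmetic, including exponentials and arguments.

**Theorem 4.** *Given a $(k,1/6)$-isolating list of $m$ directions, Algorithm 1 recovers every signal with at most $k$ frequencies in $[-N/2,N/2)^d$. It uses $2(d+1)mk$ nonadaptive samples, $(d+1)m$ one-dimensional Prony computations, and $O(dmk\log(mk))$ further operations. With the list (4.2) and $k\ge2$, the number of samples is $O(d^2k\log k)$.*

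*Proof.* Since $|\delta\,v\cdot w|\le1/4$, there is no aliasing. Prony's method recovers a sum of at most $k$ exponentials from $2k$ consecutive samples, so step 1 finds the tables.

Suppose that, at the start of a round, the tables are those of a residual signal with $s\le k$ frequencies in $[-N/2,N/2)^d$. The total number of colliding frequencies, summed over the directions, is at most $sm/6$.

An isolated frequency votes for its own term. A true term that is not accepted must therefore collide along at least $m/2$ directions. There are at most $s/3$ such terms.

A vote for any other pair comes from a bin with at least two frequencies, and there are at most $sm/12$ such bins. Hence at most $s/6$ false pairs are accepted. By (2.2), their frequencies also lie in $[-N/2,N/2)^d$.

The new residual thus has at most $s/3+s/6=s/2$ frequencies, and it vanishes after $\lfloor\log_2k\rfloor+1$ rounds. Sorting the votes and updating the tables costs $O(dms\log(mk))$ in a round, and these costs sum geometrically. For the list (4.2), take $m=\lceil24(d+1)\log_2k\rceil$. ∎

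## 6 CONCLUSION

We have shown that the tilting method extends to every dimension and can be made independent of the bandwidth. Lacunary multiples of one Pythagorean angle remove the worst case scenario with $O(d\log k)$ directions, the optimal order. With $t$ angles, $\mathrm{poly}(d,\log k)$ directions of bit length $k^{1/t}\,\mathrm{poly}(d,\log k)$ isolate most frequencies of every signal, and the exponent is sharp for these angles.

The results concern exact arithmetic. Distinct projections may be very close, and we claim no stability under noise. For integer frequencies of moderate bandwidth, one full unwrapping has shorter entries than our lists. Theorem 3(b) applies only to directions built from $t$ generators, so it remains open whether polylogarithmically many directions of polylogarithmic bit length suffice. It is also open whether $O(d\log k)$ directions can be constructed in time polynomial in both $d$ and $k$.
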